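# A short proof of strong convergence of a shrinking projection method for asymptotically strict pseudocontractions in the intermediate sense, cocoercive inclusions and mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Tianchai (Fixed Point Theory Appl. 2012:214, 2012). It concerns a shrinking projection method in a Hilbert space for three simultaneous problems: a common fixed point problem for countably many asymptotically strict pseudocontractions in the intermediate sense, a cocoercive quasivariational inclusion, and a monotone mixed equilibrium problem. If the common solution set is nonempty and bounded, then under the original conditions on the parameters the iterates converge strongly to the solution nearest to the starting point. The proof rests on one inequality and on the orbit of the limit point. It uses no demiclosedness principle and no sum theorem for monotone operators. It also replaces uniform continuity of the mappings by continuity, and it needs no coercivity assumption.

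**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** shrinking projection method; asymptotically strict pseudocontraction in the intermediate sense; quasivariational inclusion; mixed equilibrium; strong convergence

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and arrows denote convergence in norm. We write $F(T)$ for the fixed point set of a mapping $T$, and $P_Dx$ for the point of $D$ nearest to $x$ when there is exactly one.

Following Sahu, Xu and Yao [1], we call $T:C\to C$ an *asymptotically $\kappa$-strict pseudocontraction* (*$\kappa$-SPC*) *in the intermediate sense*, where $\kappa\in[0,1)$, if there are nonnegative numbers $\gamma_n\to0$ and $\tau_n\to0$ such that
$$
\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\tau_n \tag{1.1}
$$
for all $x,y\in C$ and $n\in\mathbb N$. A continuous mapping of this kind need not be uniformly continuous.

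**Example 1.1** On $\mathbb R$, let $Tx=0$ for $x\le0$ and $Tx=-\sin^2(x^2)$ for $x>0$. Then $T$ is continuous but not uniformly continuous, and $F(T)=\{0\}$. Since $T(\mathbb R)=[-1,0]$ and $T^2=0$, inequality (1.1) holds with $\kappa=\gamma_n=0$, $\tau_1=1$ and $\tau_n=0$ for $n\ge2$.

Let $\Phi:C\times C\to\mathbb R$, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The solution set of the *mixed equilibrium problem* is
$$
\mathrm{MEP}(\Phi,\varphi)=\{x\in\operatorname{dom}\varphi:\ \Phi(x,y)+\varphi(y)-\varphi(x)\ge0\ \text{ for all }y\in C\}.
$$
We use the following conditions, numbered as in [2]:

- (A1) $\Phi(x,x)=0$ for $x\in C$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$ for $x,y\in C$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$;
- (A5) $\Phi(\cdot,y)$ is weakly upper semicontinuous for $y\in C$.

The paper [2] also assumes a hemicontinuity condition (A3), and either a coercivity condition (B1) or boundedness of the domain (B2). We shall not need these.

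A mapping $B:C\to H$ is *$\xi$-cocoercive*, where $\xi>0$, if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y\in C$. Given also a maximal monotone operator $M:H\to2^H$, the solution set of the *quasivariational inclusion* is
$$
VI(C,B,M)=\{x\in C:\ 0\in Bx+Mx\}.
$$

Nakajo and Takahashi [3] obtained a strongly convergent variant of Mann's iteration by adding a projection step. Takahashi, Takeuchi and Kubota [4] introduced the version with nested sets. Projection methods for uniformly continuous mappings satisfying (1.1) were studied in [1] for one mapping, and by Ezeora and Shehu [5] for a countable family. Tianchai [2, Theorem 3.1] then treated the three problems together.

**Theorem T** *Let $C=H$. Suppose that $\Phi$ satisfies* (A1)–(A5), *that* (B1) *or* (B2) *holds, and that $\varphi$, $B$, $M$ are as above. Let each $T_i$, $i\in\mathbb N$, be a uniformly continuous asymptotically $\kappa_i$-SPC in the intermediate sense. Suppose that $\Omega=\bigcap_iF(T_i)\cap VI(H,B,M)\cap\mathrm{MEP}(\Phi,\varphi)$ is nonempty and bounded. Then, under conditions* (C1) *and* (C2) *below, the sequence generated by* (3.1) *converges strongly to $P_\Omega x_1$.*

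The proof in [2] is the only one of this theorem that we know. To reach the fixed point sets, it shows successively that $x_{n+1}-x_n$, $u_{n+1}-u_n$, $u_n-T_i^nu_n$, $u_n-T_iu_n$ and $u_n-T_i^mu_n$ tend to zero, and then applies the demiclosedness principle of [1]. It handles the equilibrium problem by Minty's line segment argument, and the inclusion by the maximal monotonicity of $B+M$.

Shorter arguments are known for related methods. Kimura and Takahashi [6] obtain strong convergence directly from the nesting of the sets, by Mosco convergence. Bauschke, Chen and Wang [7], whose argument is closest to ours, use a Cauchy sequence. They observe that for a quasi-nonexpansive mapping continuity can then replace demiclosedness. Uba [8] recently followed the same outline for equilibrium problems and inclusions, with an additional hypothesis (the NST condition) on the mappings. These results do not cover the powers $T_i^n$ and the error terms in (1.1). For related classes of mappings, powers have also been handled by assuming asymptotic regularity; see, for example, Qin and Wang [9].

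In this paper we keep the Cauchy argument, which also occurs in [2], and shorten the rest in three ways.

1. A single inequality, (3.3), shows that the method is well defined and gives all three residual limits at once.
2. We compare $T_i^nu_n$ with the orbit $T_i^nw$ of the limit point $w$. This gives $T_i^nw\to w$, and hence $T_iw=w$, in place of the chain of limits above and the demiclosedness principle.
3. We pass to the limit directly in the relations defining the other two problems.

Apart from elementary Hilbert space facts, we quote only Minty's theorem and Fan's lemma. Both serve only to show that the steps of the method can be carried out.

## 2 Preliminaries

We use three classical facts.

*Projections* (see [10]). If $D\subset H$ is nonempty, closed and convex, then $P_Dx$ exists for every $x\in H$, and for $z\in D$,
$$
\langle P_Dx-z,\,x-P_Dx\rangle\ge0,\qquad \|z-P_Dx\|^2+\|P_Dx-x\|^2\le\|z-x\|^2. \tag{2.1}
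$$

*Minty's theorem* [11]. If $M$ is maximal monotone and $\lambda>0$, then for each $v\in H$ there is exactly one $t\in H$ with $v\in t+\lambda Mt$. It is denoted by $J_{M,\lambda}v$.

*Fan's lemma* [12]. Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $E(y)$, $y\in K$, be closed sets, at least one of them compact. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jE(y_j)$ for all $y_1,\dots,y_m\in K$, then $\bigcap_{y\in K}E(y)\ne\emptyset$.

The first lemma replaces the demiclosedness principle. Its estimate is a crude form of one in [1], and its last step is the familiar way of concluding for asymptotically nonexpansive mappings, as in Goebel and Kirk [13].

**Lemma 2.1** *Let $T:C\to C$ be continuous and satisfy* (1.1). *If $u_n\in C$, $u_n\to w$ and $T^nu_n\to w$, then $Tw=w$.*

*Proof* Put $\varepsilon_n=\|u_n-w\|$ and $s_n=\|T^nu_n-T^nw\|$. Taking square roots in (1.1) gives
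$$
s_n\le\sqrt{1+\gamma_n}\,\varepsilon_n+\sqrt\kappa\,(\varepsilon_n+s_n)+\sqrt{\tau_n}.
$$
Since $\kappa<1$, we get $s_n\to0$. Thus $T^nw\to w$, and $Tw=\lim T^{n+1}w=w$. $\square$

The other two lemmas are standard in substance (compare [10, 14, 15]). We include their proofs.

**Lemma 2.2** *Let $M$ be maximal monotone, let $B:C\to H$ be $\xi$-cocoercive, and let $0<\lambda\le2\xi$. Then $G=J_{M,\lambda}(I-\lambda B):C\to H$ is nonexpansive and $F(G)=VI(C,B,M)$.*

*Proof* The equation $Gz=z$ means $z-\lambda Bz\in z+\lambda Mz$, which gives the second assertion. For $z,z'\in C$, put $v=z-z'-\lambda(Bz-Bz')$. Monotonicity of $M$ gives $\|Gz-Gz'\|^2\le\langle v,Gz-Gz'\rangle$. Hence
$$
\|Gz-Gz'\|^2\le\|v\|^2\le\|z-z'\|^2-\lambda(2\xi-\lambda)\|Bz-Bz'\|^2\le\|z-z'\|^2.\qquad\square
$$

For $u\in C$ and $y\in\operatorname{dom}\varphi$, write
$$
\Psi(u,y)=\Phi(u,y)+\varphi(y)-\varphi(u)\in[-\infty,\infty).
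$$
Under (A5), $\Psi(\cdot,y)$ is weakly upper semicontinuous, since $\varphi$ is convex and lower semicontinuous.

**Lemma 2.3** *Assume* (A1), (A2), (A4) *and* (A5), *and suppose that $\mathrm{MEP}(\Phi,\varphi)\neq\emptyset$. For $x\in C$ and $r>0$, there is exactly one $u\in\operatorname{dom}\varphi$ such that*
$$
g(u,y):=\Psi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in\operatorname{dom}\varphi.
$$
*For every $p\in\mathrm{MEP}(\Phi,\varphi)$, it satisfies*
$$
\|u-p\|^2+\|u-x\|^2\le\|x-p\|^2. \tag{2.2}
$$

*Proof* Let $E(y)=\{u\in C:g(u,y)\ge0\}\subset\operatorname{dom}\varphi$, and let $p\in\mathrm{MEP}(\Phi,\varphi)$. If $u\in E(p)$, then $\Psi(u,p)\le-\Psi(p,u)\le0$ by (A2). Hence $\langle p-u,u-x\rangle\ge0$, which is (2.2).

Each $E(y)$ is weakly closed, because $u\mapsto\langle y-u,u-x\rangle$ is concave and continuous. By (2.2), $E(p)$ is bounded and so weakly compact. If $u=\sum_js_jy_j$ is a convex combination of points of $\operatorname{dom}\varphi$, then $0=g(u,u)\le\sum_js_jg(u,y_j)$, so $u$ lies in some $E(y_j)$. Fan's lemma, in the weak topology, now gives a solution. Two solutions $u,u'$ coincide, since $0\le g(u,u')+g(u',u)\le-\|u-u'\|^2/r$. $\square$

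## 3 Main results

The case $C=H$ of the following theorem contains Theorem T.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\Phi:C\times C\to\mathbb R$ satisfy* (A1), (A2), (A4) *and* (A5), *and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $M:H\to2^H$ be maximal monotone and $B:C\to H$ be $\xi$-cocoercive. For $i\in\mathbb N$, let $T_i:C\to C$ be a continuous asymptotically $\kappa_i$-SPC in the intermediate sense, with sequences $\{\gamma_{n,i}\}_n$ and $\{\tau_{n,i}\}_n$. Suppose that*
$$
\Omega=\bigcap_{i=1}^\infty F(T_i)\cap VI(C,B,M)\cap\mathrm{MEP}(\Phi,\varphi)
$$
*is nonempty and bounded. Starting from $x_1\in C$ and $C_1=Q_1=C$, define*
$$
\begin{cases}
u_n\in\operatorname{dom}\varphi,\quad \Phi(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
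y_{n,i}=(1-\alpha_{n,i}-\beta_{n,i})u_n+\alpha_{n,i}T_i^nu_n+\beta_{n,i}J_{M,\lambda}(u_n-\lambda Bu_n),\\
C_{n+1}=\bigcap_{i=1}^\infty\{z\in C_n\cap Q_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\theta_{n,i}\},\\
Q_{n+1}=\{z\in C_n\cap Q_n:\langle x_n-z,x_1-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_{n+1}\cap Q_{n+1}}x_1,
\end{cases}\tag{3.1}
$$
*where $\theta_{n,i}=\gamma_{n,i}\Delta_n^2+\tau_{n,i}$ and $\Delta_n=\sup_{z\in\Omega}\|x_n-z\|$. Assume that*

- (C1) *$\alpha_{n,i}\in[a_{1,i},b_{1,i}]$ and $\beta_{n,i}\in[a_{2,i},b_{2,i}]$, where $a_{1,i},a_{2,i}>0$ and $b_{1,i}+b_{2,i}<1-\kappa_i$;*
- (C2) *$0<\lambda\le2\xi$ and $r_n\ge r$ for some $r>0$.*

*Then the iteration is well defined, $P_\Omega x_1$ exists, and $x_n\to P_\Omega x_1$.*

*Proof* Put $G=J_{M,\lambda}(I-\lambda B)$, $D_n=C_n\cap Q_n$ and $\delta_i=\min\{a_{1,i},\,a_{2,i},\,1-\kappa_i-b_{1,i}-b_{2,i}\}>0$.

*We first derive the basic inequality.* Given $x_n\in C$, Lemma 2.3 provides $u_n$, and for $p\in\Omega$,
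$$
\|u_n-p\|^2+\|u_n-x_n\|^2\le\|x_n-p\|^2\le\Delta_n^2. \tag{3.2}
$$
Fix $i$, drop the indices from $\alpha,\beta,\kappa,\theta$, and put $d=u_n-T_i^nu_n$ and $e=u_n-Gu_n$. Since $T_i^np=Gp=p$, (1.1), (3.2) and Lemma 2.2 give
$$
\|u_n-p-d\|^2\le\|u_n-p\|^2+\kappa\|d\|^2+\theta,\qquad\|u_n-p-e\|^2\le\|u_n-p\|^2.
$$
Expanding the squares, we find
$$
2\langle d,u_n-p\rangle\ge(1-\kappa)\|d\|^2-\theta,\qquad2\langle e,u_n-p\rangle\ge\|e\|^2.
$$
Now $y_{n,i}=u_n-(\alpha d+\beta e)$, and $\|\alpha d+\beta e\|^2\le(\alpha+\beta)(\alpha\|d\|^2+\beta\|e\|^2)$ by convexity. Therefore
$$
\|y_{n,i}-p\|^2\le\|u_n-p\|^2-(1-\kappa-\alpha-\beta)(\alpha\|d\|^2+\beta\|e\|^2)+\theta.
$$
Combining this with (3.2) yields
$$
\|u_n-x_n\|^2+\delta_i^2\big(\|u_n-T_i^nu_n\|^2+\|u_n-Gu_n\|^2\big)\le\|x_n-p\|^2+\theta_{n,i}-\|y_{n,i}-p\|^2. \tag{3.3}
$$

*Next, we show that $\{x_n\}$ is well defined and converges.* Suppose that $D_n$ is closed and convex, contains $\Omega$, and satisfies $x_n=P_{D_n}x_1$. This is true for $n=1$. By (2.1), $Q_{n+1}=D_n$, so
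$$
D_{n+1}=\{z\in D_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\theta_{n,i}\ \text{ for all }i\}. \tag{3.4}
$$
These constraints are affine in $z$, and every $p\in\Omega$ satisfies them by (3.3). Thus $D_{n+1}$ is closed and convex and contains $\Omega$, and the induction continues.

By (2.1),
$$
\|z-x_n\|^2+\|x_n-x_1\|^2\le\|z-x_1\|^2\qquad(z\in D_n). \tag{3.5}
$$
Taking $z\in\Omega$ shows that $\|x_n-x_1\|$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that $\|x_n-x_1\|$ is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Its limit $w$ lies in every $D_n$. Letting $n\to\infty$ in (3.5) gives $\|p-w\|^2+\|w-x_1\|^2\le\|p-x_1\|^2$ for all $p\in\Omega$. So if $w\in\Omega$, then $w$ is the unique point of $\Omega$ nearest to $x_1$.

*Finally, we show that $w\in\Omega$.* Fix $i$. Since $\{\Delta_n\}$ is bounded, $\theta_{n,i}\to0$. Taking $z=w$ in (3.4) gives $y_{n,i}\to w$. The right side of (3.3) therefore tends to zero, so
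$$
u_n\to w,\qquad T_i^nu_n\to w,\qquad Gu_n\to w.
$$
Lemma 2.1 gives $T_iw=w$. Continuity of $G$ gives $Gw=w$, that is, $w\in VI(C,B,M)$. For $y\in\operatorname{dom}\varphi$, upper semicontinuity and the first line of (3.1) give
$$
\Psi(w,y)\ge\limsup_{n\to\infty}\Psi(u_n,y)\ge-\lim_{n\to\infty}\tfrac1r\|y-u_n\|\,\|u_n-x_n\|=0.
$$
Hence $w\in\operatorname{dom}\varphi$ and $w\in\mathrm{MEP}(\Phi,\varphi)$. As $i$ was arbitrary, $w\in\Omega$. $\square$

**Remark 3.2**

1. We did not need to know that $\Omega$ is closed and convex, and this now follows. If $x_1$ lies in the closed convex hull of $\Omega$, then $x_1\in D_n$ for all $n$, so $x_1=w\in\Omega$.
2. Continuity of the $T_i$ cannot simply be omitted. On $\mathbb R$, let $Tx=-1$ for $x<-1$, $Tx=x$ for $-1\le x<0$, $Tx=x/2$ for $0<x\le1$, and $Tx=1$ otherwise. Then $0\le T^nx-P_{[-1,0]}x\le2^{1-n}$, so (1.1) holds with $\kappa=\gamma_n=0$ and $\tau_n=3\cdot2^{1-n}$. However, $F(T)=[-1,0)$ has no point nearest to $1$.

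Removing the inclusion and the equilibrium problem gives the following result.

**Corollary 3.3** *Let $C$ and $T_i$ be as in Theorem 3.1, and suppose that $\Omega=\bigcap_iF(T_i)$ is nonempty and bounded. In* (3.1), *replace the first two lines by $y_{n,i}=(1-\alpha_{n,i})x_n+\alpha_{n,i}T_i^nx_n$, where $0<a_i\le\alpha_{n,i}\le b_i<1-\kappa_i$. Then $x_n\to P_\Omega x_1$.*

*Proof* Apply Theorem 3.1 with $\Phi$, $\varphi$, $B$, $M$ all zero, $\xi=\lambda=r_n=1$ and $\beta_{n,i}=(1-\kappa_i-b_i)/2$. Then $u_n=x_n$ and $G=I$. $\square$

## 4 Applications

Let $\zeta:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\operatorname{Argmin}(\zeta)$ be its set of minimizers. The next result contains [2, Theorem 4.1].

**Theorem 4.1** *Let $C$, $B$, $M$ and $T_i$ be as in Theorem 3.1, and assume* (C1) *and* (C2). *Suppose that $\Omega=\bigcap_iF(T_i)\cap VI(C,B,M)\cap\operatorname{Argmin}(\zeta)$ is nonempty and bounded. Generate $\{x_n\}$ by* (3.1), *with the first line replaced by*
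$$
u_n\in\operatorname{dom}\zeta,\qquad\zeta(y)-\zeta(u_n)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C.
$$
*Then $x_n\to P_\Omega x_1$.*

*Proof* Take $\Phi=0$ and $\varphi=\zeta$ in Theorem 3.1, and note that $\mathrm{MEP}(0,\zeta)=\operatorname{Argmin}(\zeta)$. $\square$
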